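# The Error Floor of Privacy-preserving Channel Estimation in Cell-free Hybrid Massive MIMO Systems with Gaussian Payloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cell-free hybrid massive multiple-input multiple-output (MIMO) uplink, $M$ access points (APs) can use the data payload of $K$ users to refine their channel estimates. Xu, Wang, Zhu and You proposed doing so under joint differential privacy (DP). We determine how much a payload of any length can achieve. We assume Gaussian data symbols, $K$ orthogonal pilots, $K\to\infty$, $K\ll M\le K^{O(1)}$, and Gaussian DP at level $\mu\in[K^{-o(1)},2]$ with additive slack at most $K^{-3}$. At fixed pilot signal-to-noise ratio (SNR) $\gamma$ and with bounded large-scale fading, no jointly private estimator asymptotically improves on pilot-only estimation when $M\ll K^{3/2}/\mu$. If the central processing unit (CPU) is untrusted and reads every message, the same holds when $M\ll K^3/\mu^2$. For equal large-scale fading, a one-round algorithm shows that both thresholds are tight. For equal fading we also find the exact floor: when $\mu\to0$ and $M\gg K^{3/2}/\mu$, the smallest normalized error under joint DP, over all payload lengths, is asymptotic to
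$$\frac{1}{\gamma N_r}\left(\frac{K}{2M}+\frac{2K^3}{\mu^2M^2}\right),$$
where $N_r$ is the number of radio frequency (RF) chains per AP.

## I. Introduction

The APs of a cell-free network all hear the same data symbols, so cooperation can turn the payload into additional training. However, their received signals reveal user locations. Xu, Wang, Zhu and You [1] therefore studied cooperative channel estimation under joint DP [2]. They gave two estimators based on private matrix completion, with error bounds that decrease in the payload size $\tau_{\rm d}$, as $O(\tau_{\rm d}^{-1/3})$ for the Frank-Wolfe estimator. This leaves open how far a better algorithm or a longer payload can go, and how many users private cooperation can support.

Private matrix completion [3] has since been improved by alternating least squares [4], and related upper bounds are known for learning shared representations [5]. Those problems ask for a matrix product or a subspace, so a common rotation of the factors is harmless. A channel estimator must also find the rotation. Without privacy this step is classical [6], and the accuracy and identifiability of semi-blind estimation are well studied [7], [8]. We know of no published lower bound for the private problem of [1]. Such a bound must cover more than broadcast algorithms, since general jointly private algorithms can be much more accurate [9].

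In this paper, we show that the rotation determines the price of privacy. Under the asymptotic assumptions of Section II, which include Gaussian data symbols, the contributions are as follows.

- We bound the error of every jointly private estimator from below, uniformly in $\tau_{\rm d}$. At fixed SNR and with bounded fading, any constant-factor gain over pilot-only estimation needs order $K^{3/2}/\mu$ APs. With an untrusted CPU it needs order $K^3/\mu^2$, however many rounds are used.
- For equal fading, we construct an estimator that attains the joint bound including its constant, in the regime of strong privacy and vanishing error. It uses a trusted CPU, exhaustive search and a very long payload.
- For equal fading and fixed SNR, we give a one-round algorithm that yields the optimal order of error in both privacy models for every $\tau_{\rm d}\ge K$.

The lower bounds combine the van Trees method [10] with tracing and score attacks [11], [12]. The untrusted case follows the Fisher information approach of [13]. The exponent $3/2$ also appears in private covariance estimation [14], and sharp constants for noise-adding mechanisms are studied in [15]. Our first estimator builds on propose-test-release [16] and on the stability of low-rank structure exploited in [17]. The new steps are a tracing argument along the rotations that leave the payload unchanged, and a construction that spends almost all of the privacy budget on the rotation.

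Section II gives the model, Section III the two estimators, and Section IV the analysis. Section V evaluates the resulting formula, and Section VI concludes.

*Notations:* $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the Frobenius, spectral and vector $\ell_1$ norms, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. We write $\langle X,Y\rangle={\rm Re\,tr}(X^{\rm H}Y)$ and ${\rm sk}(X)=(X-X^{\rm H})/2$. The entrywise product is $\circ$, the unitary polar factor is ${\rm pol}$, and ${\rm clip}_a$ is the projection onto the Frobenius ball of radius $a$. The standard normal distribution function and density are $\Phi$ and $\phi$. Constants $C,c>0$ may change between lines. $\widetilde O(a)$ denotes a quantity of norm at most $K^{o(1)}a$. An event is *overwhelming* if it fails with probability at most $e^{-K^c}$.

## II. System Descriptions and Background

### A. Signal Model

We use the model of [1]. Each AP has $N_a$ antennas. In each slot it observes a uniformly random set of $N_r$ of them, independently across APs and slots. Put $n=MN_a$, $n_r=MN_r$ and $p=N_r/N_a$. For a matrix $X$ with $n$ rows, $X_m$ is the block of AP $m$, $X_{\mathcal I}$ stacks the blocks in a set $\mathcal I$, $X_{-m}$ omits block $m$, and $x_i$ is row $i$.

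Before switching, the received signal is $H[P,D]$ plus i.i.d. $\mathcal N_{\rm c}(0,\sigma^2)$ noise. The pilots $P\in\mathbb C^{K\times K}$ satisfy $PP^{\rm H}=KI$, and $\gamma=K/\sigma^2$ is the pilot SNR. The payload $D\in\mathbb C^{K\times\tau_{\rm d}}$ has i.i.d. $\mathcal N_{\rm c}(0,1)$ entries. The entries of $H\in\mathbb C^{n\times K}$ are independent, with law $\mathcal N_{\rm c}(0,\beta_{k,m})$ between user $k$ and AP $m$. The fading is *bounded* if all $\beta_{k,m}$ lie in a fixed compact subset of $(0,\infty)$, and *equal* if they all equal 1. The estimator may know them.

Replacing $(H,D)$ by $(HP/\sqrt K,\,P^{\rm H}D/\sqrt K)$, we may take $P=\sqrt KI$. The rows $h_i$ remain independent. Their covariances $R_i=\mathbb E h_i^{\rm H}h_i$ keep their eigenvalues, and $R_i=I$ for equal fading. The scaled pilot observation is
$$Z=\Omega\circ H+\gamma^{-1/2}N,$$
where $\Omega$ is the 0–1 switching mask, and $N$ is i.i.d. $\mathcal N_{\rm c}(0,1)$ on the mask and zero elsewhere. The masked payload observation is $Y_{\rm d}$, with rows $y_i$. The *record* $Y_m$ of AP $m$ consists of its masks, $Z_m$ and $Y_{{\rm d},m}$.

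An estimator maps $Y=(Y_1,\dots,Y_M)$ to $\widehat H$. Its normalized mean squared error is
$${\rm NMSE}=\mathbb E\|\widehat H-H\|^2/\mathbb E\|H\|^2 .$$
Let $J_i=R_i^{-1}+\gamma\,{\rm Diag}(\omega_i)$, where $\omega_i$ is row $i$ of $\Omega$. The best pilot-only estimator needs no cooperation and has NMSE
$$\mathcal E_{\rm PO}=\mathbb E\sum\nolimits_i{\rm tr}J_i^{-1}\big/\mathbb E\|H\|^2 .$$

We use two standard bounds for an $a\times b$ centered Gaussian matrix $X$, given by the net arguments of [18, Sections 4.4 and 4.6]. Each fails with probability at most $2e^{-x^2}$.

- (G1) If $\mathbb E|u^{\rm H}Xv|^2\le1$ for all unit $u,v$, then $\|X\|_2\le C(\sqrt a+\sqrt b+x)$.
- (G2) If the entries are i.i.d. $\mathcal N_{\rm c}(0,1)$ and $a\ge b$, then all singular values are within $C(\sqrt b+x)$ of $\sqrt a$.

### B. Background on Differential Privacy

Exact constants are most easily stated in Gaussian DP [19], to which we add a slack $\delta$. Let $f_\mu(x)=\Phi(\Phi^{-1}(x)+\mu)$. Two laws $Q,Q'$ are *$(\mu,\delta)$-close* if
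$$Q(\mathcal S)\le f_\mu(Q'(\mathcal S))+\delta$$
for every event $\mathcal S$, and likewise with $Q$ and $Q'$ exchanged. Closeness survives post-processing. It also survives mixing, because $f_\mu$ is concave. Two real Gaussian vectors with identity covariance and means at distance at most $\mu$ are $(\mu,0)$-close.

*Definition 1 (Joint privacy):* An estimator is $(\mu,\delta)$-jointly private if, for every $j$ and any two inputs differing only in $Y_j$, the two laws of $\widehat H_{-j}$ are $(\mu,\delta)$-close.

The privacy proof in [1] concerns the sum of the APs' messages. An untrusted CPU that reads the individual messages calls for a stronger requirement.

*Definition 2 (Local privacy):* In a protocol, the APs send finitely many messages. Each depends on the sender's record, its independent random coins, the earlier messages and public coins. The transcript consists of all messages and public coins. AP $m$ computes $\widehat H_m$ from the transcript, its record and its coins. The protocol is $(\mu,\delta)$-locally private if changing one record gives $(\mu,\delta)$-close laws of the transcript.

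These definitions translate to the $(\epsilon,\delta)$-DP of [1]. For $\epsilon\le1$, $(\epsilon,\delta)$-DP implies closeness with $\mu=2\Phi^{-1}(e^\epsilon/(1+e^\epsilon))=\Theta(\epsilon)$, since then $\min\{e^\epsilon x,1-e^{-\epsilon}(1-x)\}\le f_\mu(x)$ by concavity. Conversely, closeness implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\,2\delta)$-DP.

*Standing assumptions:* $N_a$ and $N_r$ are fixed, $K\to\infty$, and
$$M/K\to\infty,\quad M\le K^{O(1)},\quad \mu\le2,\quad \delta\le K^{-3},\quad \gamma+\frac1\gamma+\frac1\mu+\ln\frac1\delta\le K^{o(1)} .$$
All $o(1)$ terms are uniform in $\tau_{\rm d}$ and in the estimator.

## III. Privacy-preserving Channel Estimation

### A. Channel Estimation up to a Rotation

For a unitary $U$, the pairs $(H,D)$ and $(HU,U^{\rm H}D)$ produce the same payload. With equal fading they also have the same law. The $K^2$ real parameters of $U$ must therefore be learned from the pilots, which are private. The analysis will show that the relevant quantities are
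$$s_0=\frac{2\gamma N_rM}{K},\qquad s_1(\mu)=\frac{\gamma N_r\mu^2M^2}{2K^3},\qquad \frac1{s(\mu)}=\frac1{s_0}+\frac1{s_1(\mu)},\tag{1}$$
and
$$\mathcal E(s)=\frac{p}{1+\gamma+s}+\frac{1-p}{1+s}.$$
Here $\mathcal E(s)$ is the NMSE of an AP that has its own pilots and one extra observation of its channel at SNR $s$. For equal fading, $\mathcal E(0)=\mathcal E_{\rm PO}$.

Both estimators below are designed for equal fading. The matrices $W,W_0,W_1,\dots$ are independent with i.i.d. $\mathcal N_{\rm c}(0,1)$ entries.

### B. Rotation-based Estimator

Suppose $s=s(\mu)\to\infty$, which implies $M\ge K^{3/2-o(1)}$. Set
$$\theta=K^{-1/5},\quad \eta=M^{-10},\quad \ell=2\sqrt{N_aK(1+1/\gamma)},\quad r=(1+\theta)K\sqrt{N_r/(2\gamma)} .$$
For antennas $i,i'$ at different APs, let $c_{ii'}=y_iy_{i'}^{\rm H}/(p^2\tau_{\rm d})$, which estimates $h_ih_{i'}^{\rm H}$. For a candidate channel $G\in\mathbb C^{n\times K}$ and a set $\mathcal I$ of APs, let
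$$B_{\mathcal I}=\arg\min_{B\in\mathbb C^{K\times K}}\sum\nolimits_{m\in\mathcal I}\|Z_m-\Omega_m\circ(G_mB)\|^2 .$$
Let $\mathcal M$ be the set of all APs, and let $\Omega^{(k)}$ be the diagonal matrix formed from column $k$ of $\Omega$. We call $(G,Y)$ *regular* if the following hold.

- (R1) $|c_{ii'}-g_ig_{i'}^{\rm H}|\le\eta$ for all antennas $i,i'$ at different APs.
- (R2) $\|G_m\|\le\ell$, $\|Z_m\|\le\ell$ and $\|{\rm sk}(G_m^{\rm H}(Z_m-\Omega_m\circ G_m))\|\le r$ for all $m$.
- (R3) $G^{\rm H}G/n$, every $G^{\rm H}\Omega^{(k)}G/n_r$, and $B_{\mathcal M}$ are within $\theta$ of $I$ in spectral norm.
- (R4) $\|Gx\|_1\ge n\|x\|/2$ for all $x\in\mathbb C^K$.

Privacy must hold for all inputs, including those in which some APs do not fit the model. For an antenna $i$ of an AP outside $\mathcal I$, define the robust fit
$$g_i^{\mathcal I}=\arg\min_g\ \sum\nolimits_{i'\text{ in }\mathcal I}|c_{ii'}-gg_{i'}^{\rm H}|+\kappa\|g\|^2,\qquad\kappa=\frac n{8\ell},\tag{2}$$
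where $i'$ runs over the antennas of the APs in $\mathcal I$. Finally, let $\Psi(B)=\frac12B(3I-B^{\rm H}B)$ and
$$\mu_0=\frac{\mu}{\ln K},\quad t_0=1+\frac{\sqrt{2\ln(M^{10}/\delta)}}{\mu_0},\quad \nu_0=\frac{K^{5/4}}M,\quad \nu=\Big(1+\frac1{\ln K}\Big)\frac{2\sqrt2\,r}{\mu n_r}.$$

**Algorithm 1: Rotation-based estimator**

1. Let $d(Y)$ be the least number of records that must be replaced to obtain an input $Y^0$ belonging to a regular pair $(G,Y^0)$. Draw $u\sim\mathcal N(0,1)$. If $d(Y)>2t_0$ or $d(Y)+u/\mu_0>t_0$, output $\widehat H=0$ and stop.
2. Select a pair attaining $d(Y)$, and let $\mathcal A$ be the set of unchanged APs. Set $\check G_m=G_m$ for $m\in\mathcal A$. For every other antenna set $\check g_i=g_i^{\mathcal A}$, using the correlations of the actual input $Y$.
3. Compute
$$\check B=\Psi(B_{\mathcal A})+\frac1{n_r}\sum_{m\notin\mathcal A}\psi_m,\qquad \psi_m={\rm clip}_r\,{\rm sk}\big(\check G_m^{\rm H}({\rm clip}_\ell Z_m-\Omega_m\circ\check G_m)\big).$$
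4. Send to AP $m$ its block of $\widetilde H=(\check G+\nu_0W_0)\,{\rm pol}(\check B+\nu W)$.
5. AP $m$ outputs $\widehat H_m=(s\widetilde H_m+\gamma Z_m)/(s+\gamma\Omega_m)$, with entrywise division.

The regularity conditions are semialgebraic, so the selection in step 2 can be made measurable.

### C. Correlation-based Estimator

The second estimator has the global-local form of [1]. Fix $\gamma$, let $\tau_{\rm d}\ge K$, and put $X=Y_{\rm d}/\sqrt{\tau_{\rm d}}$ and $n'=n-N_a$. Let $c_0$ be a sufficiently large constant. Take $\nu_1^2=8c_0^2K^2/(\mu^2M)$ for joint privacy, and $\nu_1^2=8c_0^2K^2/\mu^2$ for local privacy.

**Algorithm 2: Correlation-based estimator**

1. AP $m$ computes $Q_m={\rm clip}_{c_0K}(X_m^{\rm H}Z_m)$ and sends $Q_m+\nu_1W_m$.
2. The CPU broadcasts the sum $Q$ of the messages.
3. AP $m$ outputs $\widehat H_m=X_m(Q-Q_m)/(p^3n')$.

### D. Computational Complexity and Communication Overhead

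Algorithm 2 takes one round, with $O(K\tau_{\rm d})$ operations and transmitted numbers per AP. Algorithm 1 needs a trusted CPU that holds all records, and we claim no efficient implementation of its first two steps. Its role is to show that the constant in the lower bound cannot be improved.

## IV. Privacy and Estimation Error Tradeoff Analysis

### A. Privacy Analysis

*Lemma 1:* Assume $s(\mu)\to\infty$ and $K$ is large. Let $Y,Y'$ agree outside a set $\mathcal J$ of at most one AP. For each input, take any regular pair obtained by replacing at most $2t_0$ records, and form $(\check G,\check B)$ and $(\check G',\check B')$ as in steps 2 and 3. Then some unitary $U$ satisfies
$$\|(\check G'U^{\rm H}-\check G)_{\mathcal M\setminus\mathcal J}\|=\widetilde O(K/M),\qquad \|U\check B'-\check B\|\le(2|\mathcal J|+K^{-1/6})\,r/n_r .$$

*Proof:* See Appendix A.

*Theorem 1:* If $s(\mu)\to\infty$, Algorithm 1 is $(\mu,\delta)$-jointly private for all large $K$. Algorithm 2 is $(\mu,0)$-jointly or $(\mu,0)$-locally private, according to the choice of $\nu_1$.

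*Proof:* Let $Y,Y'$ differ only at AP $j$. Then $d(Y)$ and $d(Y')$ differ by at most 1. If either exceeds $2t_0$, both exceed $2t_0-1$. Each run then outputs zero except with probability $\delta$, which suffices.

Otherwise Lemma 1 applies with $\mathcal J=\{j\}$. Replacing $(\check G',\check B')$ by $(\check G'U^{\rm H},U\check B')$ does not change the law of $\widetilde H$, because the noise is unitarily invariant and ${\rm pol}(UB)=U{\rm pol}(B)$. In both runs, $\widehat H_{-j}$ is the same function of the Gaussian vector
$$(d+u/\mu_0,\ (\check G+\nu_0W_0)_{-j},\ \check B+\nu W).$$
In units of the standard deviation of a real coordinate, the three means move by at most $\mu_0$, $\widetilde O(K^{-1/4})$ and $\mu(1+K^{-1/6}/2)/(1+1/\ln K)$. Their squares sum to at most $\mu^2$ for large $K$.

In Algorithm 2, one record moves $Q_j$ by at most $2c_0K$. The noise has standard deviation $2c_0K/\mu$ per real coordinate, in $Q$ for the joint version and in each message for the local version. The claims follow by post-processing. $\square$

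### B. Lower Bounds for All Private Estimators

Throughout this subsection we condition on the masks. We may assume $\|\widehat H_m\|\le K$. Indeed, clipping each block preserves privacy, and it cannot increase the error on the overwhelming event that all $\|H_m\|\le K$. All variables below then have polynomially bounded moments, so the failure of an overwhelming event contributes only an additive $o(1)$.

Let $\Delta=\widehat H-H$. Let $L$ have rows $l_i=\sqrt\gamma\,n_i-h_iR_i^{-1}$, where $n_i$ is row $i$ of $N$, so that $\mathbb E\,l_i^{\rm H}l_i=J_i$. Define
$$S_m=2\,{\rm sk}(H_m^{\rm H}L_m),\qquad S=\sum\nolimits_mS_m,\qquad V_m=H_m(S-S_m)/K .$$
The matrix $S_m$ is the score of AP $m$ for a rotation. For skew-Hermitian $A$,
$$\langle S_m,A\rangle=2\sqrt\gamma\langle N_m,H_mA\rangle-2\sum\nolimits_{i\text{ in }m}{\rm Re}\,h_iAR_i^{-1}h_i^{\rm H}.\tag{3}$$
This has mean zero because ${\rm Re\,tr}A=0$. For equal fading the second term vanishes, so
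$$\mathbb E\langle S_m,A\rangle^2=2\gamma N_r\|A\|^2,\qquad \|S_m\|_{L^8}=O(\sqrt\gamma K).\tag{4}$$
For bounded fading and fixed $\gamma$, the Gaussian quadratic form (3) has variance $O(\|A\|^2)$, and $\|S_m\|_{L^8}=O(K)$.

The first lemma is an identity in which the payload length does not appear.

*Lemma 2:* Let $T_1,\dots,T_n$ be deterministic Hermitian $K\times K$ matrices, and let $t_*=\max_i\|T_i\|_2$. Let $L^\star$ have rows $l_iT_i$, and let the map $\mathcal T$ multiply row $i$ on the right by $KT_i/{\rm tr}R_i$. Put $F_m={\rm sk}(H_m^{\rm H}(\mathcal T\Delta)_m)$ and $F=\sum_mF_m$. For bounded fading,
$$\sum\nolimits_i{\rm tr}\,T_i=\mathbb E\langle\Delta,L^\star\rangle+\chi+O\big(t_*\sqrt{(1+\gamma)M}\big)\|\Delta\|_{L^2},\tag{5}$$
where
$$\chi=\mathbb E\langle\mathcal T\Delta,V\rangle=\frac1K\sum\nolimits_j\mathbb E\langle F-F_j,S_j\rangle .\tag{6}$$

*Proof:* See Appendix B.

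The first term in (5) is the contribution of each AP's own pilots and prior. The term $\chi$ is the contribution of cooperation. Privacy limits $\chi$, because $F-F_j$ depends on AP $j$ only through $\widehat H_{-j}$. Define
$$\mu^+=\mu\,e^{\mu^2/2}(1+\sqrt2\mu).$$

*Lemma 3:* Let $\zeta$ be random. Let $\xi=\xi(\zeta)$ be a centered vector with $\mathbb E\langle\xi,a\rangle^2\le\|a\|^2$ for all $a$. Let $X$ be a random vector whose conditional laws given $\zeta$ are pairwise $(\mu,\delta)$-close. Suppose some map $\iota$ preserves the law of $\zeta$ and satisfies $\xi(\iota\zeta)=-\xi(\zeta)$. Then
$$\mathbb E\langle X,\xi\rangle\le\frac{\mu^+}2\big\|X-\mathbb E[X|\zeta]\big\|_{L^2}+6\delta^{3/8}\|\xi\|_{L^8}\|X\|_{L^2}.$$
Without such a map, the bound holds with its right side doubled.

*Proof:* See Appendix C.

In our applications $\|\xi\|_{L^8}=O(K)$, so $\delta^{3/8}\|\xi\|_{L^8}=O(K^{-1/8})=o(\mu)$.

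*Theorem 2:* For equal fading and every payload length, every $(\mu,\delta)$-jointly private estimator satisfies
$${\rm NMSE}\ge(1-o(1))\,\mathcal E\big(s(\mu^+)\big).$$

*Proof:* Write $s=s(\mu^+)$ and $s_1=s_1(\mu^+)$. Let $T$ be the $n\times K$ array with entries $T_{ik}=1/(1+\gamma\Omega_{ik}+s)$. Apply Lemma 2 with $T_i={\rm Diag}(T_{i1},\dots,T_{iK})$, so that $\mathcal T\Delta=T\circ\Delta$. Put
$$\Sigma_1=\sum T_{ik}=nK\mathcal E(s),\qquad\Sigma_2=\sum T_{ik}^2 .$$
The largest weight occurs at least $MK$ times and is at most 1, so $\Sigma_1\ge MKt_*^2$. The last term of (5) is thus $o(\sqrt{\Sigma_1})\|\Delta\|_{L^2}$.

Split $\Delta=\Delta_0+\Delta_1$, where $\Delta_1=\widehat H-\mathbb E[\widehat H|Y]$ is the estimator's own randomness. The two parts are orthogonal in $L^2$. We control $\chi$ once through each part.

*Without privacy.* We have $\chi=\mathbb E\langle\Delta_0,T\circ V\rangle$. By (4), $S-S_m$ is isotropic on the $K^2$-dimensional space of skew-Hermitian matrices, so each of its columns has mean square at most $2\gamma n_rK$. It is independent of $H_m$, and hence $\mathbb E|V_{ik}|^2\le s_0$. Moreover, $V_m$ has mean zero given $(H_m,N_m)$. Therefore, for real $\lambda$,
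$$\|T\circ(L+\lambda V)\|_{L^2}^2\le\sum T_{ik}^2(1+\gamma\Omega_{ik}+\lambda^2s_0).\tag{7}$$

*With privacy.* For each $k$, apply (G2) to the rows of $H$ observed in slot $k$, and to the unobserved rows if there are any. With overwhelming probability, for all $X$,
$$\|H^{\rm H}(T\circ X)\|^2\le(1+o(1))\frac{\Sigma_2}K\|X\|^2 .\tag{8}$$
Fix $j$, and condition on $D$ and on the channels and noises of the other APs. Let $\zeta$ consist of the channel and noises of AP $j$. Apply Lemma 3 with $X=F-F_j$, with $\xi=S_j/\sqrt{2\gamma N_r}$, and with $\iota$ the sign change of $N_j$.

The matrix $X$ equals ${\rm sk}(H^{\rm H}(T\circ\Delta))$ after block $j$ of $\Delta$ is set to zero. The matrix $X-\mathbb E[X|\zeta]$ is the same expression with $\Delta_1$ in place of $\Delta$. Remove the conditioning by Jensen's inequality, use (8), and sum over $j$. Since
$$\Big(\frac MK\cdot\sqrt{2\gamma N_r}\cdot\frac{\mu^+}2\Big)^2\frac{\Sigma_2}K=s_1\Sigma_2,$$
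we obtain
$$\chi\le\sqrt{s_1\Sigma_2}\,\big(\|\Delta_1\|_{L^2}+o(1)\|\Delta\|_{L^2}\big)+o(1).\tag{9}$$

*Combination.* Take $\lambda=s/s_0$. Then $1-\lambda=s/s_1$ and $\lambda^2s_0+(1-\lambda)^2s_1=s$. In (5), treat $\lambda\chi$ together with the first term by (7), and treat $(1-\lambda)\chi$ by (9). The Cauchy–Schwarz inequality gives
$$\Sigma_1\le\Big(\sqrt{\textstyle\sum T_{ik}^2(1+\gamma\Omega_{ik}+s)}+o(\sqrt{\Sigma_1})\Big)\|\Delta\|_{L^2}+o(1).$$
The sum under the root equals $\Sigma_1$, which tends to infinity. Hence $\|\Delta\|_{L^2}^2\ge(1-o(1))\Sigma_1$. $\square$

The next result allows unequal path losses and also covers the untrusted CPU.

*Theorem 3:* Assume bounded fading and fixed $\gamma$. Let $x=\mu^2M^2/K^3$ for a $(\mu,\delta)$-jointly private estimator, and $x=\mu^2M/K^3$ for a $(\mu,\delta)$-locally private protocol. For every payload length,
$${\rm NMSE}\ge(1-o(1))\frac{\mathcal E_{\rm PO}}{(1+C\sqrt x)^2}.$$

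*Proof:* Apply Lemma 2 with $T_i=J_i^{-1}$. Then $\Sigma_1:=\sum_i{\rm tr}J_i^{-1}=\Theta(MK)$ and $\|L^\star\|_{L^2}^2=\Sigma_1$. By (5), it suffices to prove
$$\chi\le C\sqrt{xMK}\,\|\Delta\|_{L^2}+o(1),\tag{10}$$
and then to average the resulting error bound over the masks. By (G1), with overwhelming probability, each of $\|F\|^2$, $\|F-F_j\|^2$ and $\sum_j\|F_j\|^2$ is at most $CM\|\Delta\|^2$.

Under joint privacy, the last part of Lemma 3, with the same conditioning as before, gives $\mathbb E\langle F-F_j,S_j\rangle\le C\mu\|F-F_j\|_{L^2}$. Summing over $j$ proves (10).

Under local privacy, let $\bar S_j$ be the conditional mean of $S_j$ given $D$ and the transcript. Given $D$, the channels, noises and coins of different APs are independent. They remain independent given the transcript, because each successive message conditions on a function of one AP's variables. Consequently,
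$$\mathbb E\langle F-F_j,S_j\rangle=\mathbb E\langle F-F_j,\bar S_j\rangle,\qquad \mathbb E\langle\bar S_j,\bar S_{j'}\rangle=\mathbb E\langle S_j,S_{j'}\rangle=0\quad(j\ne j').$$
Lemma 3, applied conditionally on $D$ with $X=\bar S_j$, gives
$$\|\bar S_j\|_{L^2}^2=\mathbb E\langle\bar S_j,S_j\rangle\le C\mu\|\bar S_j\|_{L^2}.$$
Thus $\|\sum_j\bar S_j\|_{L^2}^2=\sum_j\|\bar S_j\|_{L^2}^2\le C\mu^2M$. It follows that
$$K\chi=\mathbb E\Big\langle F,\sum\nolimits_j\bar S_j\Big\rangle-\sum\nolimits_j\mathbb E\langle F_j,\bar S_j\rangle\le C\mu M\|\Delta\|_{L^2}+o(1),$$
which is (10). $\square$

*Remark 1:* If $x\to0$, no private estimator asymptotically improves on the estimator that ignores both the payload and the other APs.

### C. Error Bounds and Scaling Laws for Channel Estimation

*Lemma 4:* Assume equal fading, $s(\mu)\to\infty$ and $\tau_{\rm d}\ge M^{35}$. For large $K$, the pair $(H,Y)$ is regular with probability at least $1-M^{-10}$.

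*Proof:* See Appendix D. The exponent 35 has not been optimized.

*Theorem 4:* Under the assumptions of Lemma 4, Algorithm 1 has ${\rm NMSE}\le(1+o(1))\,\mathcal E(s(\mu))$.

*Proof:* Write $s=s(\mu)$. Except with probability $2M^{-10}$, the pair $(H,Y)$ is regular and step 1 does not stop. The rows of $\check G$ always have norm at most $8\ell$, by Appendix A. By Cauchy–Schwarz, the exceptional event therefore contributes $\widetilde O(M^{-5})=o(\mathcal E(s))$ to the NMSE. The expectations below are restricted to its complement.

Let $I+E$ be the matrix $B_{\mathcal M}$ for the true pair. Compare the true and selected pairs by Lemma 1 with $\mathcal J=\emptyset$. After rotating the noise matrices, we may write
$$\widetilde H=(H+X_1+\nu_0W_0)\widehat U,\qquad \widehat U={\rm pol}\big(\Psi(I+E)+X_2+\nu W\big),$$
where $X_1,X_2=\widetilde O(K/M)$. By (1), each of $\nu_0^2$, $\|X_1\|^2$ and $\|X_2\|^2$ is $o(1/s)$.

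Given $H$ and $\Omega$, the columns of $E$ are independent circular Gaussian vectors with covariances
$$\gamma^{-1}(H^{\rm H}\Omega^{(k)}H)^{-1}.\tag{11}$$
Taking the skew-Hermitian part halves the mean square of a circular matrix. The Gram conditions in (R3) thus give
$$\mathbb E\|{\rm sk}(E+\nu W)\|^2\le(1+o(1))\frac{K^2}2\Big(\frac1{\gamma n_r}+\nu^2\Big)=(1+o(1))\frac Ks .$$
For every square $X$ we have $\|{\rm pol}(I+X)-I-{\rm sk}X\|_2\le C\|X\|_2^2$. This follows from a power series when $\|X\|_2\le1/4$, and is trivial otherwise. Similarly, $\|\Psi(I+E)-I-{\rm sk}E\|_2\le C\|E\|_2^2$. By (G1), the fourth moments of $\|E\|_2$ and $\nu\|W\|_2$ are $O(s^{-2})$. The second-order terms therefore have mean square $O(K/s^2)$ in Frobenius norm, and
$$\mathbb E\|\widehat U-I\|^2\le(1+o(1))K/s .\tag{12}$$

Now let $T_{ik}=1/(s+\gamma\Omega_{ik})$, with sums $\Sigma_1,\Sigma_2$ as before. Then
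$$\widehat H-H=T\circ\big(sH(\widehat U-I)+\sqrt\gamma N\big)+sT\circ\big((X_1+\nu_0W_0)\widehat U\big).$$
The last term has mean square $o(s\Sigma_2)=o(\Sigma_1)$. By (R3) and (12), the term $sT\circ(H(\widehat U-I))$ has mean square at most $(1+o(1))s\Sigma_2$. The term $\sqrt\gamma\,T\circ N$ has mean square at most $\gamma\sum T_{ik}^2\Omega_{ik}$. Since $N$ vanishes off the mask, the cross term between these two is at most
$$\frac{2s\sqrt\gamma}{(s+\gamma)^2}\|\widehat U-I\|_{L^2}\|H^{\rm H}N\|_{L^2}=O\Big(\frac{K^{3/2}\sqrt M}{s+\gamma}\Big)=o(\Sigma_1).$$
Finally, $\sum T_{ik}^2(s+\gamma\Omega_{ik})=\Sigma_1=(1+o(1))nK\mathcal E(s)$. $\square$

*Corollary 1:* Assume equal fading, $\mu\to0$ and $s(\mu)\to\infty$. Let ${\rm NMSE}^*$ be the infimum of the NMSE over all payload lengths and all $(\mu,\delta)$-jointly private estimators. Then
$${\rm NMSE}^*=(1+o(1))\,\mathcal E(s(\mu)).$$
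In particular:

1. If $\gamma$ is fixed and $\mu M/K^{3/2}\to\infty$, then
$${\rm NMSE}^*=\frac{1+o(1)}{\gamma N_r}\Big(\frac K{2M}+\frac{2K^3}{\mu^2M^2}\Big).\tag{13}$$
2. If $N_r=N_a$, $\gamma\to\infty$ and $N_r\mu^2M^2/(2K^3)\to\alpha\in(0,\infty)$, then ${\rm NMSE}^*/\mathcal E_{\rm PO}\to1/(1+\alpha)$.

*Proof:* Since $\mu^+/\mu\to1$, Theorems 2 and 4 match. The two cases follow from (1). $\square$

*Remark 2:* The first term of (13) is unavoidable even without privacy, as the proof of Theorem 2 with $s=s_0$ and $\lambda=1$ shows. The second term is due to privacy and is the larger one when $M<4K^2/\mu^2$. In the regime of (13), the floor depends on the number of RF chains and not on the number of antennas.

*Theorem 5:* Assume equal fading, fixed $\gamma$ and $\tau_{\rm d}\ge K$. With $x$ as in Theorem 3, Algorithm 2 has
$${\rm NMSE}=O\Big(\frac K{\tau_{\rm d}}+\frac KM+\frac1x\Big).$$

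*Proof:* By (G1) and $\sigma^2=O(K)$, all $\|X_m\|$ and $\|Z_m\|$ are $O(\sqrt K)$ with overwhelming probability. Their fixed moments are polynomial in $K$, uniformly in $\tau_{\rm d}$. For large $c_0$, removing the clipping therefore changes the NMSE by less than any power of $1/K$. Without clipping, for antenna $i$ of AP $m$,
$$\widehat h_i=\frac{x_iX_{-m}^{\rm H}Z_{-m}}{p^3n'}+\frac{\nu_1x_i\sum_jW_j}{p^3n'} .$$
The second term has mean square $O(\nu_1^2K^2/M)=O(K/x)$.

Given $H$ and $Z$, the first term is an average over $\tau_{\rm d}$ independent slots, with mean $h_iH_{-m}^{\rm H}Z_{-m}/(pn')$. The matrix multiplying $h_i$ is independent of $h_i$, has mean $I$, and has entries of variance $O(1/M)$. Hence the conditional mean has squared error $O(K^2/M)$ in expectation.

If $y$ is one column of $Y_{\rm d}$, the expected conditional variance is at most
$$\frac{\mathbb E\,|y(i)|^2\|y\|^2\|Z\|_2^2}{\tau_{\rm d}\,p^6n'^2}=O\Big(\frac{K\cdot MK\cdot M}{\tau_{\rm d}M^2}\Big)=O\Big(\frac{K^2}{\tau_{\rm d}}\Big),$$
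by Hölder's inequality and (G1). Add the three contributions and divide by $K$. $\square$

*Corollary 2:* Under the assumptions of Theorem 5, the optimal NMSE is of order
$$\min\Big\{1,\ \frac K{\tau_{\rm d}}+\frac KM+\frac{K^3}{\mu^2M^2}\Big\}\quad\text{(joint)},\qquad \min\Big\{1,\ \frac K{\tau_{\rm d}}+\frac{K^3}{\mu^2M}\Big\}\quad\text{(local)}.$$

*Proof:* For the upper bounds, use Algorithm 2 or output zero. For the lower bounds, first reveal $D$ to the estimator. The posterior of each $h_i$ is then Gaussian, with expected precision matrix $(1+p\gamma+p\gamma\tau_{\rm d}/K)I$. Jensen's inequality gives ${\rm NMSE}\ge cK/\tau_{\rm d}$. Theorems 2 and 3 supply the other terms. $\square$

*Remark 3:* Suppose $K^{3/2}/\mu\ll M\ll K^2/\mu^2$. The optimal jointly private error in Corollary 2 falls as $K/\tau_{\rm d}$ until $\tau_{\rm d}$ reaches order $\mu^2M^2/K^2$, and then stays at the same order. This payload length is $o(M)$. The floor is therefore reached within the range of block lengths considered in [1], which are shorter than $MN_a$.

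## V. Numerical Illustration

The ratio $s(\mu)/\gamma$ expresses the value of cooperation in units of the pilot SNR. The table evaluates (1) for $\mu=1$ and the network sizes of [1], where $M=100$ and $N_r=2$.

| $K$ | Without privacy, $s_0/\gamma$ | With joint privacy, $s(\mu)/\gamma$ |
|---|---|---|
| 5 | 80 | 40 |
| 25 | 16 | 0.62 |

Going from 5 to 25 users divides the first value by 5 and the second by 65. These are evaluations of an asymptotic formula, not simulations or finite-size guarantees. The experiments in [1] use QPSK symbols and $\delta=0.1$, which our lower bounds do not cover.

## VI. Conclusions

A Gaussian payload is unchanged by a common rotation of the channels and the data symbols, and learning this rotation privately creates an error floor that no payload length removes. With many users, equal fading and fixed SNR, useful cooperation begins at order $K^{3/2}/\mu$ APs under joint privacy and at order $K^3/\mu^2$ with an untrusted CPU. Both necessary conditions extend to bounded fading. For equal fading, we obtained the exact jointly private floor when $\mu\to0$ and $s(\mu)\to\infty$. The exact constant outside this regime, an efficient estimator attaining it, and the case of finite constellations are not settled here.

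## Appendix

### A. Proof of Lemma 1

Let the regular pairs have matrices $G,G'$ and unchanged sets $\mathcal A,\mathcal A'$. Put $\mathcal I=(\mathcal A\cap\mathcal A')\setminus\mathcal J$. At most $4t_0+1=\widetilde O(1)$ APs lie outside $\mathcal I$. By (R2), deleting them changes each Gram matrix by $\widetilde O(K)=o(\theta M)$. On any set containing $\mathcal I$, the Gram conditions in (R3) thus hold with $2\theta$, and (R4) holds with $n/3$.

*Step 1: The candidates agree on $\mathcal I$ up to a rotation.* Let $\Gamma=G_{\mathcal I}G_{\mathcal I}^{\rm H}-G'_{\mathcal I}G_{\mathcal I}'^{\rm H}$. By (R1), its part outside the diagonal AP blocks has norm at most $2\eta n$. Let $\Pi,\Pi'$ project onto the column spaces of $G_{\mathcal I},G'_{\mathcal I}$. Their diagonal blocks have spectral norm at most $2\ell^2/n=o(1)$. Multiplying a block-diagonal matrix by either projector therefore shrinks its norm by a factor $o(1)$. Since $(I-\Pi)\Gamma(I-\Pi')=0$,
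$$\|\Gamma\|\le\|\Pi\Gamma\|+\|\Gamma\Pi'\|\le4\eta n+o(1)\|\Gamma\| .$$
Let $U_0=G_{\mathcal I}^\dagger G'_{\mathcal I}$, where $\dagger$ is the pseudo-inverse, and let $U={\rm pol}(U_0)$. The identities
$$(I-\Pi)G'_{\mathcal I}G_{\mathcal I}'^{\rm H}=-(I-\Pi)\Gamma,\qquad U_0U_0^{\rm H}=I-G_{\mathcal I}^\dagger\Gamma(G_{\mathcal I}^\dagger)^{\rm H}$$
give $\|G'_{\mathcal I}-G_{\mathcal I}U_0\|=O(\eta\sqrt n)$ and $\|U_0-U\|=O(\eta)$. Hence
$$\|G'_{\mathcal I}U^{\rm H}-G_{\mathcal I}\|=O(\eta\sqrt n).\tag{14}$$

*Step 2: The remaining rows.* Let $i$ be an antenna of an AP $m\notin\mathcal I\cup\mathcal J$. The sum in (2) is convex and $2n$-Lipschitz, so the minimizer has norm at most $n/\kappa=8\ell$. The objective exceeds its minimum by at least $\kappa$ times the squared distance to the minimizer.

If $m\notin\mathcal A$, the objectives for $\mathcal A$ and $\mathcal I$ differ by a function with Lipschitz constant $\widetilde O(\sqrt K)$. Thus $\|\check g_i-g_i^{\mathcal I}\|=\widetilde O(\sqrt K/\kappa)=\widetilde O(K/M)$.

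If $m\in\mathcal A$, then $\check g_i=g_i$. By (R1), (R2) and (R4), moving from $g_i$ to $g_i+v$ increases the objective for $\mathcal I$ by at least
$$n\|v\|/3-2n\eta-2\kappa\ell\|v\|=n\|v\|/12-2n\eta .$$
Thus $\|\check g_i-g_i^{\mathcal I}\|\le24\eta$.

The same bounds hold for the primed input. The objectives for $\mathcal I$ use the same $c_{ii'}$ in both inputs. By (14), the unprimed objective at $g$ and the primed objective at $gU$ differ by $O(\ell\eta n)$ when $\|g\|\le8\ell$. After rotation, their minimizers are therefore $O(\ell\sqrt\eta)$ apart. There are only $\widetilde O(1)$ such rows, so these bounds and (14) prove the first claim.

*Step 3: Reduction of $\check B$ to $\mathcal I$.* Let $Z^0,\Omega^0$ belong to the regular input paired with $G$, and let $\mathcal S\in\{\mathcal A,\mathcal I\}$. By the normal equations, column $k$ of $B_{\mathcal M}-B_{\mathcal S}$ is obtained by applying the inverse of the $k$th masked Gram matrix on $\mathcal S$ to column $k$ of
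$$\sum\nolimits_{m\notin\mathcal S}G_m^{\rm H}\big(Z^0_m-\Omega^0_m\circ(G_mB_{\mathcal M})\big).$$
That inverse is within $O(\theta/M)$ of $I/n_r$ in spectral norm. Each summand is $\widetilde O(K)$, and changes by at most $\theta\ell^2$ when $B_{\mathcal M}$ is replaced by $I$. Consequently $\|B_{\mathcal S}-I\|_2\le2\theta$, and
$$B_{\mathcal A}-B_{\mathcal I}=\frac1{n_r}\sum_{m\in\mathcal A\setminus\mathcal I}G_m^{\rm H}(Z_m-\Omega_m\circ G_m)+\widetilde O(\theta K/M).$$
The polynomial $\Psi(I+E)-I-{\rm sk}E$ has only terms of degrees two and three in $E,E^{\rm H}$. On $\|E\|_2\le2\theta$ it is therefore $O(\theta)$-Lipschitz in Frobenius norm. By (R2), no clipping occurs in $\psi_m$ for $m\in\mathcal A$. Hence
$$\check B=\Psi(B_{\mathcal I})+\frac1{n_r}\sum_{m\notin\mathcal I}\psi_m+\widetilde O(\theta K/M),\tag{15}$$
and likewise for $\check B'$.

*Step 4: Comparison.* The least-squares solution on $\mathcal I$ for the design $G'U^{\rm H}$ is $UB'_{\mathcal I}$. By (14) and the normal equations, $\|UB'_{\mathcal I}-B_{\mathcal I}\|=O(\eta\ell)$. Both $B_{\mathcal I}$ and $B'_{\mathcal I}$ are within $2\theta$ of $I$, so $\|U-I\|_2\le5\theta$. Also,
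$$U\Psi(B'_{\mathcal I})=\Psi(UB'_{\mathcal I})=\Psi(B_{\mathcal I})+O(\eta\ell).$$
For $m\notin\mathcal I\cup\mathcal J$, the first claim now gives $\check G'_m-\check G_m=\widetilde O(\theta\sqrt K)$. Since clipping is nonexpansive, $U\psi'_m-\psi_m=\widetilde O(\theta K)$. For $m\in\mathcal J$ we have $\|U\psi'_m-\psi_m\|\le2r$. By (15),
$$\|U\check B'-\check B\|\le2|\mathcal J|r/n_r+\widetilde O(\theta K/M).$$
As $r=K^{1+o(1)}$ and $\theta=K^{-1/5}$, the second claim follows. $\square$

### B. Proof of Lemma 2

Given the masks, the joint log-density of $(H,D,Z,Y_{\rm d})$ is
$$-\sum\nolimits_ih_iR_i^{-1}h_i^{\rm H}-\gamma\|Z-\Omega\circ H\|^2$$
plus a function of $\|D\|$, $HD$ and $Y_{\rm d}$. For skew-Hermitian $A$, the map $(H,D)\mapsto(He^{tA},e^{-tA}D)$ preserves Lebesgue measure, $\|D\|$ and $HD$. The derivative of the log-density along this map at $t=0$ is $2\langle L,HA\rangle=\langle S,A\rangle$.

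Let $f_A=\langle\mathcal T(\widehat H-H),HA\rangle$. Make this change of variables in $\mathbb Ef_A$, holding the observations and the estimator's coins fixed, and differentiate at $t=0$. Dominated convergence applies. Indeed, $\widehat H$ is bounded, and the log-density changes by at most a constant times $|t|(\|H\|^2+\|N\|^2)$, where the constant may depend on the parameters. We obtain
$$\mathbb E\big[-\langle\mathcal T(HA),HA\rangle+\langle\mathcal T\Delta,HA^2\rangle+f_A\langle S,A\rangle\big]=0 .$$
Sum over an orthonormal basis of the skew-Hermitian matrices. This is also a complex orthonormal basis of $\mathbb C^{K\times K}$, so $\sum_AAXA^{\rm H}=({\rm tr}X)I$ and $\sum_AA^2=-KI$. Dividing by $K$ gives
$$\sum\nolimits_i{\rm tr}\,T_i=\mathbb E\langle\mathcal T\Delta,\ HS/K-H\rangle .$$
Block $m$ of $HS/K-H$ equals
$$V_m+\frac{H_mH_m^{\rm H}}KL_m-\Big(\frac{H_mL_m^{\rm H}}K+I\Big)H_m .$$
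We have $\mathbb EH_mH_m^{\rm H}=({\rm tr}R_i)I$ for $i$ in AP $m$, and $\mathbb EH_mL_m^{\rm H}=-KI$. The entries of these $N_a\times N_a$ products are Gaussian quadratic forms, with fluctuations $O(\sqrt K)$ and $O(\sqrt{(1+\gamma)K})$ in $L^4$, respectively. By Hölder's inequality, the block equals $V_m+({\rm tr}R_i/K)L_m$ plus a remainder of mean square $O(1+\gamma)$. This proves (5).

Finally, $K\langle\mathcal T\Delta,V\rangle=\sum_m\sum_{j\ne m}\langle F_m,S_j\rangle$, which proves (6). $\square$

### C. Proof of Lemma 3

Let $Q_z$ be the law of $X$ given $\zeta=z$, let $e(z)$ be its mean, and put $v=\|X-e(\zeta)\|_{L^2}$. Take an independent copy $\zeta'$ of $\zeta$, and set
$$w=\langle X-e(\zeta'),\xi(\zeta)\rangle .$$
Then $\mathbb Ew=\mathbb E\langle X,\xi\rangle$. Drawing $X$ from $Q_{\iota\zeta}$ instead of $Q_\zeta$ turns $w$ into a variable distributed as $-w$. Drawing it from $Q_{\zeta'}$ gives a symmetric variable $w_0$ with $\mathbb Ew_0^2\le v^2$. By mixing, the law of $w$ is $(\mu,\delta)$-close to the laws of both $-w$ and $w_0$.

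For $t>0$, write $a(t)=\mathbb P(w>t)$, $b(t)=\mathbb P(w<-t)$ and $\mathbb P(w_0>t)=\Phi(-z(t))$, where $z(t)\in[0,\infty]$. If $(a-\delta)_+=\Phi(y)$, closeness gives $y\le\mu-z$ and $b\ge\Phi(y-\mu)$. Therefore
$$a(t)-b(t)\le\min\{a(t),\delta\}+\mu\,\phi\big((z(t)-\mu)_+\big).\tag{16}$$
The integral of the left side over $t>0$ is $\mathbb Ew$.

Let $u$ be standard normal, and put $k(u)=(u-\mu)_+\phi(u-\mu)/\phi(u)$. Direct integration gives
$$\phi((z-\mu)_+)=\mathbb E[k(u)\mathbf 1\{u>z\}],\qquad \|k(u)\|_{L^2}=e^{\mu^2/2}\|(u+\mu)_+\|_{L^2}\le e^{\mu^2/2}(2^{-1/2}+\mu).$$
Represent $w_0$ in law as $q(u)$ with $q$ nondecreasing. Then $\{u>z(t)\}=\{q(u)>t\}$ up to null sets. The last term of (16) thus integrates to
$$\mu\,\mathbb E[k(u)q(u)_+]\le\mu\,\|k(u)\|_{L^2}\,v/\sqrt2\le\mu^+v/2 .$$
For the other term, Markov's and Hölder's inequalities give
$$\int_0^\infty\min\{a(t),\delta\}\,dt\le\tfrac83\delta^{3/8}\|w\|_{L^{8/5}}\le\tfrac{16}3\delta^{3/8}\|X\|_{L^2}\|\xi\|_{L^8}.$$
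This proves the first statement.

For the second, adjoin an independent copy $\zeta''$ on which $X$ does not depend. Apply the first statement to $(\xi(\zeta)-\xi(\zeta''))/\sqrt2$, with $\iota$ exchanging $\zeta$ and $\zeta''$. $\square$

### D. Proof of Lemma 4

Given $H$, the correlation $c_{ii'}$ is an average of independent terms with mean $h_ih_{i'}^{\rm H}$. Its mean squared error is $\widetilde O(K^2/\tau_{\rm d})$. Chebyshev's inequality and a union bound show that (R1) fails with probability $o(M^{-10})$. We show that the other conditions are overwhelming.

The first two bounds in (R2) are chi-square tail bounds. For the third,
$$\|{\rm sk}(H_m^{\rm H}N_m)\|^2=\tfrac12\|H_m^{\rm H}N_m\|^2-\tfrac12{\rm Re\,tr}\big((N_mH_m^{\rm H})^2\big).$$
With overwhelming probability, $\|H_m\|_2^2\le K+O(K^{0.6})$, $\|N_m\|^2\le N_rK+O(K^{0.6})$ and $\|N_mH_m^{\rm H}\|=O(K^{0.6})$. The right side is then at most $(1+O(K^{-0.4}))N_rK^2/2\le\gamma r^2$.

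By (G2), the normalized Gram matrices in (R3) are within $O(\sqrt{K/M})$ of $I$. By (11) and (G1), $\|B_{\mathcal M}-I\|_2=O(\sqrt{K/(\gamma M)})$. Both bounds are $o(\theta)$, because $M\ge K^{3/2-o(1)}$.

For a fixed unit vector $x$, $\|Hx\|_1$ is a sum of $n$ independent sub-Gaussian variables with mean $\sqrt\pi/2$. It exceeds $0.75n$ except with probability $e^{-cn}$. Take a union bound over a $0.1$-net of the unit sphere, of size $e^{O(K)}$. By (R3), the map $x\mapsto\|Hx\|_1$ is $2n$-Lipschitz, and (R4) follows. $\square$
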